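# Condition Numbers of Complex Toeplitz Matrices with Zeros and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the condition number $\kappa(A_n)$ of $n$-by-$n$ Toeplitz matrices generated by a bounded complex-valued function with $q$ Fisher–Hartwig singularities. These may be zeros of any order, jumps, or both, and the winding is arbitrary. The regular factor of the function is assumed analytic between the singular points and Hölder continuous at them, and also analytic at those with an integer exponent. We prove that either $\kappa(A_n)$ grows at least exponentially, or $\kappa(A_n)\ge cn^\alpha$, where $\alpha$ is given explicitly by an integer least squares problem in $q$ unknowns. In the second case we prove the matching bound $\kappa(A_n)\le Cn^\alpha$, with a factor $\log n$ in one borderline situation. It holds for all large $n$ if the least squares problem has a unique solution, and otherwise for at least one of any $q$ consecutive large $n$. As applications, we bound the number of circulant preconditioned conjugate gradient steps at these sizes, and we find the limiting eigenvalue distribution for piecewise analytic functions with distinct jumps at all their break points.

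**Abbreviated Title.** Conditioning of Complex Toeplitz Matrices.

**Key Words.** Toeplitz matrix, condition number, generating function, Fisher–Hartwig singularity, circulant preconditioner.

**AMS(MOS) Subject Classifications.** 15A12, 47B35, 65F10, 65F35

## 1 Introduction.

In this paper, we determine how fast the condition number $\kappa(A_n)$ of a complex Toeplitz matrix grows with its size. Here $A_n=A_n[f]=(a_{j-k})_{j,k=0}^{n-1}$, and the $a_k$ are the Fourier coefficients of a function $f$ on the unit circle $\mathbb T$.

Chan and Yeung [10] showed that circulant preconditioned conjugate gradients need $O(\alpha\log n+1)$ steps if $f$ is continuous without zeros and $\kappa(A_n)=O(n^\alpha)$. The last hypothesis concerns the matrices themselves, and their examples show that the absence of zeros is neither necessary nor sufficient for it. One would like to tell from $f$ whether it holds, and with which $\alpha$.

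The answer is known in several special cases. If $f\ge0$ has finitely many zeros of maximal order $m$, then $\alpha=m$, see Böttcher and Grudsky [6] and Serra [18]. A single pure jump gives the Cauchy–Toeplitz matrices, see Tyrtyshnikov [19]. Böttcher, Embree and Trefethen [5] studied the polynomial growth of the resolvent caused by a jump. For band matrices, nonzero winding without zeros gives exponential growth, see Reichel and Trefethen [17]. For band matrices with zeros, sufficient conditions and special cases are given by Amodio and Brugnano [1] and Böttcher and Grudsky [7]. Bounds for the block case have recently been obtained in [4]. We know of no result that gives the exponent when several zeros and jumps interact with arbitrary winding.

The main aim of this paper is to give such a result. We write

$$f(z)=e^{V(z)}\prod_{j=1}^q(1-z/t_j)^{\gamma_j}(1-t_j/z)^{\delta_j},\qquad |t_j|=1,\quad \operatorname{Re}(\gamma_j+\delta_j)\ge0, \tag{1}$$

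where $V$ has the regularity stated in §2. The exponents can be changed by integers without changing $f$. Among the choices in which no exponent is a negative integer, take one that minimizes $\sum_j(\operatorname{Re}(\gamma_j-\delta_j))^2$. We show that the growth exponent is

$$\alpha=\max_j\ \max\bigl\{\operatorname{Re}(\gamma_j+\delta_j),\ |\operatorname{Re}(\gamma_j-\delta_j)|-1\bigr\}. \tag{2}$$

If there is no such choice, the growth is at least exponential.

The lower bound $cn^\alpha$ holds for all large $n$. So does the upper bound, up to a logarithm in a borderline case, if the minimizer is unique. If it is not unique, the upper bound holds for at least one of any $q$ consecutive large sizes. Examples in §7 show that some sizes must then be excluded.

Our tools come from the study of Toeplitz determinants. The minimization over the exponents is due to Basor and Tracy [3], whose conjecture on $\det A_n$ was proved by Deift, Its and Krasovsky [11]. The confluent hypergeometric model at a singular point is from [11] and Its and Krasovsky [13]. The use of $\bar\partial$-equations follows McLaughlin and Miller [14]. A determinant asymptotic does not give the smallest singular value, and our contribution is the two-sided estimate of $\|A_n^{-1}\|_2$. We also need only Hölder continuity of $V$ at a jump. This lets us apply the result to $f-\xi$ when $f$ is piecewise analytic with jumps.

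The outline of the paper is as follows. In §2, we define the class of generating functions. In §3, we express $A_n^{-1}$ through a $\bar\partial$-equation, which we solve near a singular point in §4. The main theorem is proved in §5. In §6, we bound the number of conjugate gradient steps. Examples and concluding remarks are given in §7 and §8.

## 2 The Generating Function.

Fix distinct points $t_1,\dots,t_q\in\mathbb T$, $q\ge1$. For small $\eta>0$, let

$$\Omega=\{e^{s+i\theta}:\ |s|<\eta\min_j|e^{i\theta}-t_j|\}.$$

This is a union of lenses with tips at the $t_j$. We assume throughout that $V$ is continuous on $\mathbb T$ and analytic in $\Omega$, and that for some $0<\mu<1$ and each $j$,

$$V(z)-V(t_j)=O(|z-t_j|^\mu),\qquad z\in\Omega .$$

We consider the functions that are equal to $z^k$, $k\in\mathbb Z$, times the right hand side of (1), with principal branches. They include all nonzero trigonometric polynomials and all piecewise analytic functions that are bounded away from zero. A jump corresponds to $\gamma_j=-\delta_j\notin\mathbb Z$.

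Since $1-z/t=-(z/t)(1-t/z)$, the factor $z^k$ disappears if we replace $(\gamma_j,\delta_j)$ by $(\gamma_j+k_j,\delta_j-k_j)$, where the integers $k_j$ have sum $k$. This changes $V$ only by a constant. Each such choice gives a *representation* (1) of $f$. We put

$$m_j=\operatorname{Re}(\gamma_j+\delta_j),\qquad b_j=\operatorname{Re}(\gamma_j-\delta_j).$$

Thus $|f(z)|$ is comparable to $\prod_j|z-t_j|^{m_j}$. A representation is *admissible* if no $\gamma_j$ or $\delta_j$ is a negative integer. It is *balanced* if it minimizes $\sum b_j^2$ among the admissible ones. A balanced representation exists whenever an admissible one does.

Given a balanced representation, we define

$$m=\max_j m_j,\qquad \nu=\max_j|b_j|-1,\qquad \alpha=\max\{m,\nu\},$$

$$L_n=\begin{cases}\log n& m=\nu,\\ 1&m\ne\nu,\end{cases}$$

$$\lambda_-=\max\{b_j-1:\gamma_j\ne0\},\qquad \lambda_+=\min\{b_j+1:\delta_j\ne0\}.$$

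An empty maximum is $-\infty$ and an empty minimum is $+\infty$.

**Lemma 1** *We have $\lambda_-\le\lambda_+$, with strict inequality if the balanced representation is unique. Let $\lambda$ be the point of $[\lambda_-,\lambda_+]$ nearest to $0$. Then $|\lambda|\le\max\{0,\nu\}$, and $|\lambda|=\nu$ if $\nu>m$.*

**Proof:** Let $j\ne l$, $\gamma_j\ne0$ and $\delta_l\ne0$. Decreasing $k_j$ and increasing $k_l$ by one preserves admissibility and changes $\sum b_i^2$ by $4(b_l-b_j+2)$. This proves the first assertion. The bound on $|\lambda|$ follows from $\lambda_-\le\nu$ and $\lambda_+\ge-\nu$.

If $b_j-1=\nu>m$, then $\gamma_j\neq0$, since otherwise $b_j=-m_j\le0$. Hence $\lambda=\lambda_-=\nu$. The case $-b_j-1=\nu>m$ is symmetric. □

We shall use the following assumption.

**(A)** *$V$ is analytic at each $t_j$ for which $|b_j-\lambda|>1$.*

Note that $b_j>\lambda+1$ forces $\gamma_j=0$, and $b_j<\lambda-1$ forces $\delta_j=0$. Thus (A) holds if $V$ is analytic at the points that have an integer exponent.

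Until Theorem 1, we fix a balanced representation satisfying (A). The size $n$ is large, and $c,C$ denote positive constants independent of $n$.

We factor $f=f_+f_-$, where

$$f_+=e^{V_+}\prod_j(1-z/t_j)^{\gamma_j},\qquad f_-=e^{V_-}\prod_j(1-t_j/z)^{\delta_j}.$$

Here $V_+$ and $V_-$ contain the nonnegative and the negative Fourier modes of $V$. By Cauchy's estimate, $V$ is Hölder continuous on $\mathbb T$ with exponent $\mu$. By Privalov's theorem, so are $V_+$ on $|z|\le1$ and $V_-$ on $|z|\ge1$. The identity $V=V_++V_-$ continues both analytically to $\Omega$, with the same Hölder bound at the $t_j$.

## 3 The Inverse of $A_n$.

Let $F(z)=\sum_{k\ge0}a_kz^k$ for $|z|<1$ and $F(z)=-\sum_{k<0}a_kz^k$ for $|z|>1$. We call a pair $(u,g)$ a *solution* on an open set if $u$ and $g-Fu$ are holomorphic there. The boundary values of $g$ from inside and outside $\mathbb T$ then satisfy

$$g_{\rm in}-g_{\rm out}=fu. \tag{3}$$

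Conversely, suppose that $u$ is holomorphic and that $g$ is holomorphic off $\mathbb T$. Suppose also that $g$ has continuous boundary values satisfying (3) away from the $t_j$, and is locally square integrable with respect to area. Then $(u,g)$ is a solution, because square integrable isolated singularities are removable.

A solution on $\mathbb C$ is *global* if $g=O(z^n)$ at $0$, and $g$ and $z^{-n}u$ are bounded at $\infty$. Global solutions correspond to the polynomials $u$ of degree at most $n$ for which the Fourier coefficients $1,\dots,n-1$ of $fu$ vanish. The zeroth coefficient of $fu$ is then $-g(\infty)$.

The following Lemma is the Bezoutian form of the Gohberg–Semencul formula, see Heinig and Rost [12].

**Lemma 2** *Suppose two global solutions satisfy $u_1g_2-u_2g_1=z^n$. Then $A_n$ is invertible, and $\|A_n^{-1}\|_2$ is the norm of the integral operator on $L^2(\mathbb T,d\theta/2\pi)$ with kernel*

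$$K(z,w)=\frac{u_1(z)u_2(w)-u_2(z)u_1(w)}{w-z}.$$

**Proof:** The kernel is a polynomial of degree less than $n$ in each variable. Fix $|w|>1$ and put

$$G(z)=\frac{g_1(z)u_2(w)-g_2(z)u_1(w)}{w-z}.$$

By (3), $fK(\cdot,w)=G_{\rm in}-G_{\rm out}$. Inside the circle, $G$ is holomorphic and $O(z^n)$. Outside, $G+w^n/(w-z)$ is holomorphic and vanishes at $\infty$. Hence the Fourier modes $0,\dots,n-1$ of $fK(\cdot,w)$ sum to $\sum_{k=0}^{n-1}z^kw^{n-1-k}$. So the coefficient of $w^{n-1-k}$ in $K$ is the $k$th column of $A_n^{-1}$. □

Next we remove the jump (3). Choose a function $\chi$ with values in $[0,1]$ and the following properties. Away from the $t_j$, it is smooth, is supported in a narrower union of lenses than $\Omega$, and equals $1$ near $\mathbb T$. Near $t_j$, it depends only on the argument of $\log(z/t_j)$. To a pair $(u,g)$ we attach the vector $\Phi=(\phi_1,\phi_2)^T$ given by

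$$\begin{aligned}
\phi_2&=z^{-n}g/f_+,& \phi_1&=f_+u-\chi z^n(f_+/f_-)\phi_2,&&|z|<1,\\
\phi_1&=-g/f_-,& \phi_2&=z^{-n}f_-u-\chi z^{-n}(f_-/f_+)\phi_1,&&|z|>1.
\end{aligned} \tag{4}$$

Condition (3) says that $\Phi$ is continuous across $\mathbb T$. Therefore, away from $0$ and the $t_j$, solutions correspond exactly to smooth vectors satisfying

$$\bar\partial\Phi=Q\Phi,\qquad Q=-\bar\partial\chi\cdot\begin{cases}z^n(f_+/f_-)E_{12}&|z|<1,\\ z^{-n}(f_-/f_+)E_{21}&|z|>1.\end{cases} \tag{5}$$

Here $E_{12}$ and $E_{21}$ are matrix units. The two conditions on a global solution say that $\Phi$ is holomorphic at $0$ and $\infty$. On $\mathbb T$ we have

$$u=(1/f_+,\ z^n/f_-)\,\Phi. \tag{6}$$

Outside any fixed neighborhood of the $t_j$, the matrix $Q$ is $O(e^{-cn})$.

For two solutions, we let $u$ be the row $(u_1,u_2)$ and $\Phi$ the corresponding 2-by-2 matrix. Then

$$\det\Phi=z^{-n}(u_1g_2-u_2g_1). \tag{7}$$

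This function is holomorphic also at the $t_j$, since $F$ cancels from it.

We shall twice correct an approximate solution $\Phi^a$ of (5) in the following way. Let

$$E=(\Phi^a)^{-1}(Q\Phi^a-\bar\partial\Phi^a),\qquad I_E(z)=\iint\frac{\|E(w)\|}{|z-w|}\,dA(w).$$

Suppose that $E$ is bounded with bounded support and that $\sup I_E\le1$. A Neumann series then solves $S=I+(\pi z)^{-1}*(ES)$, and

$$\bar\partial S=ES,\qquad \|S(z)-I\|\le CI_E(z). \tag{8}$$

The product $\Phi^aS$ satisfies (5), and $S$ is holomorphic off the support of $E$.

## 4 Solutions Near a Singular Point.

Let $D_j=\{|\log(z/t_j)|<\rho\}$, with $\rho$ small and fixed. In this section we fix $j$, drop it from $t_j,\gamma_j,\delta_j,b_j$, and use the variable $\zeta=n\log(z/t)$. There are nonzero constants $e_\pm$ such that, on the domains of $f_\pm$,

$$f_+=\Lambda_1(-\zeta)^\gamma\bigl(1+O(|\zeta/n|^\mu)\bigr),\qquad f_-=t^n\Lambda_2\zeta^\delta\bigl(1+O(|\zeta/n|^\mu)\bigr), \tag{9}$$

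where

$$\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)=\operatorname{diag}(n^{-\gamma}e_+,\ t^{-n}n^{-\delta}e_-).$$

Put

$$N_{12}=-\frac{\Gamma(\gamma+1)}{\Gamma(\delta)},\qquad N_{21}=\frac{\Gamma(\delta+1)}{\Gamma(\gamma)}.$$

By admissibility, these numbers are finite. The first vanishes exactly when $\delta=0$, and the second exactly when $\gamma=0$.

**Lemma 3** *There are two solutions on $D_j$ whose row $u$ is $O(1)$ for $|\zeta|\le1$ and whose matrix $\Phi_j$ satisfies*

$$\Lambda^{-1}\Phi_j=I+N/\zeta+O\bigl(n^{-\mu}|\zeta|^{-1}+|\zeta|^{-2}\bigr),\qquad 1\le|\zeta|<\rho n. \tag{10}$$

*Here $N$ is a constant matrix with the off-diagonal entries above. If $V$ is analytic at $t$, then the $(1,2)$ entry in (10) is $O(e^{-c|\zeta|})$ when $\delta=0$, and so is the $(2,1)$ entry when $\gamma=0$. Every solution on $D_j$ is a combination of these two with holomorphic coefficients.*

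**Proof:** We first treat the model in which $f_+$, $f_-$ and $z^n$ are replaced by $(-\zeta)^\gamma$, $\zeta^\delta$ and $e^\zeta$. Let $h=\gamma+\delta+1$, let $M$ and $U$ be Kummer's functions, and put $W_a(\zeta)=\zeta^aU(a,h,\zeta)$. We use three facts from [15, §§13.2, 13.7]:

- For $|\arg\zeta|\le\pi$, we have $W_a(\zeta)=1+\text{const}/\zeta+O(\zeta^{-2})$ at infinity.
- Since $\operatorname{Re}h\ge1$, we have $\zeta^{h-1}U(a,h,\zeta)=O(|\log\zeta|)$ at $0$.
- For nonreal $\zeta$, the connection formula [15, (13.2.41)] reads

$$\frac{M(a,h,\zeta)}{\Gamma(h)}=\frac{(-\zeta)^{-a}W_a(\zeta)}{\Gamma(h-a)}+\frac{e^\zeta\zeta^{a-h}W_{h-a}(-\zeta)}{\Gamma(a)}.$$

Let $P_1,P_2$ be the rows of

$$P=\begin{pmatrix}W_\gamma(\zeta)&N_{12}W_{\gamma+1}(\zeta)/\zeta\\ N_{21}W_{\delta+1}(-\zeta)/\zeta&W_\delta(-\zeta)\end{pmatrix}.$$

By the connection formula, the row

$$u^0=(-\zeta)^{-\gamma}P_1+e^\zeta\zeta^{-\delta}P_2=\frac{\bigl(\Gamma(\delta+1)M(\gamma,h,\zeta),\ \Gamma(\gamma+1)M(\gamma+1,h,\zeta)\bigr)}{\Gamma(h)}$$

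is entire. Define $g^0=e^\zeta(-\zeta)^\gamma P_2$ for $\operatorname{Re}\zeta<0$ and $g^0=-\zeta^\delta P_1$ for $\operatorname{Re}\zeta>0$. Then $g^0$ has the jump $(-\zeta)^\gamma\zeta^\delta u^0$ and grows at most logarithmically at $0$.

Let $\Phi^0$ be given by the model version of (4). Where $\chi\ne1$ we have $|\operatorname{Re}\zeta|\ge c|\zeta|$. Hence $\Phi^0=P+O(e^{-c|\zeta|})$ for $|\zeta|\ge1$. By (7), $\det\Phi^0$ is entire. It tends to $1$ at infinity, so it equals $1$.

We now return to $f$. By (9),

$$f=t^n\Lambda_1\Lambda_2\bigl((-\zeta)^\gamma\zeta^\delta+\epsilon_n(\zeta)\bigr),$$

where $\epsilon_n$ is analytic and $O(n^{-\mu})$ on the part of $\Omega$ with $|\zeta|\le4$. Hence $u^0$ and

$$g^1=t^n\Lambda_1\Lambda_2\Bigl(g^0+\frac1{2\pi i}\int_{-4i}^{4i}\frac{\epsilon_n(\xi)u^0(\xi)}{\xi-\zeta}\,d\xi\Bigr)$$

give two exact solutions on $|\zeta|<3$. Moving the path within $\Omega$ shows that the integral is $O(n^{-\mu})$ for $1\le|\zeta|\le2$. On this annulus, their matrix $\Phi^1$ therefore satisfies $\Lambda^{-1}\Phi^1=\Phi^0+O(n^{-\mu})$.

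Take a smooth $\psi(\zeta)$ equal to $1$ for $|\zeta|\le1$ and to $0$ for $|\zeta|\ge2$, and let

$$\Phi^a=\psi\Lambda^{-1}\Phi^1+(1-\psi)\Phi^0.$$

Write (5) as an equation for $\Lambda^{-1}\Phi$ in the variable $\zeta$. By (9), its coefficient differs from that of the model by $O(n^{-\mu}e^{-c|\zeta|})$ for $|\zeta|\ge1$. Thus the error $E$ of $\Phi^a$ vanishes for $|\zeta|<1$ and is $O(n^{-\mu}e^{-c|\zeta|})$ elsewhere in $D_j$. Extend $E$ by zero. Then (8) gives $S=I+O(n^{-\mu}/(1+|\zeta|))$, and $\Phi_j=\Lambda\Phi^aS$ satisfies (10). For $|\zeta|<1$, it comes from the solutions $(u^0S,g^1S)$.

If $V$ is analytic at $t$ and $\delta=0$, then $f_-$ is holomorphic and nonzero on $D_j$. We replace the second solution by $u=\Lambda_2z^n/f_-$, with $g=\Lambda_2z^nf_+$ inside the circle and $g=0$ outside. By (4), its column in (10) is $(O(e^{-c|\zeta|}),1)^T$. If $\gamma=0$, we likewise replace the first solution by $u=\Lambda_1/f_+$, with $g=0$ inside and $g=-\Lambda_1f_-$ outside.

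Finally, $\det(\Lambda^{-1}\Phi_j)$ is holomorphic on $D_j$ and is $1+O(1/n)$ near the boundary. So it has no zeros. By (7), the holomorphic matrix with rows $u$ and $g-Fu$ is invertible on $D_j$. This proves the last assertion. □

We now put all singular points on a common scale. Let

$$\Theta=\operatorname{diag}(n^{-\lambda/2},n^{\lambda/2}),\qquad \Psi_j=\Phi_j\Lambda^{-1}\Theta,$$

$$J_+=\{j:\delta_j\ne0,\ b_j+1=\lambda\},\qquad J_-=\{j:\gamma_j\ne0,\ b_j-1=\lambda\}.$$

Passing from (10) to $\Theta^{-1}\Psi_j$ multiplies the $(1,2)$ entry by $n^\lambda\Lambda_1/\Lambda_2$, which has order $n^{\lambda-b}$. It divides the $(2,1)$ entry by the same number. If $|b-\lambda|>1$, then the entry that is amplified is exponentially small, by (A). Hence, uniformly in $D_j$ outside any fixed neighborhood of $t_j$,

$$\Theta^{-1}\Psi_j=H_j+o(1),\qquad H_j=I+\frac{1}{\log(z/t_j)}\begin{cases}p_jE_{12}&j\in J_+,\\ p_jE_{21}&j\in J_-,\\0&\text{otherwise}.\end{cases} \tag{11}$$

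For $j\in J_\pm$, the number $p_j$ is a nonzero constant times $(t_j^nn^{-i\tau_j})^{\pm1}$, where $\tau_j=\operatorname{Im}(\gamma_j-\delta_j)$.

The exponent $\alpha$ arises in the next Lemma.

**Lemma 4** *Let $\ell=(\ell_1,\ell_2)$ be the row $u$ belonging to $\Psi_j$. On $\mathbb T\cap D_j$ we have $\|\ell\|_{L^2}^2\le Cn^\alpha L_n$. Moreover the operator with kernel*

$$k(z,w)=\frac{\ell_1(z)\ell_2(w)-\ell_2(z)\ell_1(w)}{w-z}$$

*has norm at most $Cn^\alpha L_n$ on $L^2(\mathbb T\cap D_j)$.*

**Proof:** Let $x=1+|\zeta|$, $\gamma'=\operatorname{Re}\gamma$, $\delta'=\operatorname{Re}\delta$, and

$$e_1=\min\{\gamma',\delta'+1\},\qquad e_2=\min\{\delta',\gamma'+1\}.$$

By (6), (9) and Lemma 3,

$$|\ell_1|\le Cn^{\gamma'-\lambda/2}x^{-e_1},\qquad |\ell_2|\le Cn^{\delta'+\lambda/2}x^{-e_2}. \tag{12}$$

Integration gives $\|\ell_1\|^2\le C(n^{X}+n^{Y})$, with an extra factor $\log n$ if $X=Y$, where

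$$X=m_j+b-\lambda-1,\qquad Y=\max\{-\lambda,\ 2b-2-\lambda\}.$$

If $b>\lambda+1$, then $\gamma=0$ and $b=-m_j$, so $X<Y=-\lambda\le\alpha$. If $b\le\lambda+1$, then $X\le m_j\le\alpha$ and $Y\le|\lambda|\le\alpha$.

The logarithm matters only when $X=Y=\alpha$. In that case $m=|\lambda|=\alpha$ and $b=\lambda+1$. Then $\nu=\alpha$ as well: this follows from Lemma 1 if $\alpha>0$, and from $b=1$ if $\alpha=0$. So $L_n=\log n$. The estimate for $\ell_2$ follows by exchanging $\gamma$ with $\delta$ and $\lambda$ with $-\lambda$.

For the second assertion, it suffices to bound the principal value operator with kernel $\ell_1(z)\ell_2(w)/(w-z)$. Let $B_i$ be the set where $2^i\le x<2^{i+1}$, for $0\le i\le d=\log_2n$. The kernel $1/(w-z)$ has norm $O(2^{-|i-l|/2})$ from $L^2(B_l)$ to $L^2(B_i)$. For $|i-l|\le1$ this is the boundedness of the Hilbert transform, and otherwise it is the Hilbert–Schmidt bound. By (12), the $(i,l)$ block of our operator has norm $O(2^{y(i,l)})$, where

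$$y(i,l)=m_jd-e_1i-e_2l-|i-l|/2.$$

We have $m_j-e_1-e_2=\max\{0,|b|-1\}$ and $e_1,e_2\ge(m_j-|b|)/2$. Therefore

$$y(0,0),\ y(d,d)\le\alpha d,\qquad y(d,0),\ y(0,d)\le\tfrac12(m+\nu)d.$$

Since $y$ is affine on each side of the diagonal, it follows that

$$y(i,l)\le\alpha d-\tfrac12|m-\nu|\,|i-l|.$$

The row and column sums of the block norms are thus $O(n^\alpha L_n)$, and Schur's test completes the proof. □

## 5 The Condition Number.

By (11), we are led to the following *limit problem*. Find a vector $R$, holomorphic on the Riemann sphere except at the $t_j$, such that $H_j^{-1}R$ is holomorphic at $t_j$ for every $j$. This means that $R_1$ has at most simple poles at the points of $J_+$, that $R_2$ has at most simple poles at the points of $J_-$, and that

$$\operatorname{Res}_{t_j}R_1=p_jt_jR_2(t_j)\quad(j\in J_+),\qquad \operatorname{Res}_{t_j}R_2=p_jt_jR_1(t_j)\quad(j\in J_-). \tag{13}$$

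Let $J=J_+\cup J_-$, $s=|J|$, $k=|J_+|$ and $\pi_\pm(z)=\prod_{j\in J_\pm}(z-t_j)$. Write

$$R=R(\infty)+(v/\pi_+,\ w/\pi_-)^T,\qquad \deg v<k,\quad \deg w<s-k.$$

Then (13) is a square linear system for the polynomials $v,w$. Its homogeneous form is

$$v(t_j)=\sigma_jw(t_j),\qquad j\in J, \tag{14}$$

where $\sigma_j=\sigma_j(n)=\sigma_j^0t_j^nn^{-i\tau_j}$ with constants $\sigma_j^0\ne0$. Let $\Delta(\sigma)$ be the determinant of (14), with $\Delta=1$ if $J$ is empty. The vector $\sigma(n)$ stays on the torus $\Sigma=\{|\sigma_j|=|\sigma_j^0|,\ j\in J\}$.

**Lemma 5** *There is an $\epsilon_0>0$ such that $|\Delta(\sigma(n))|\ge\epsilon_0$ for at least one of any $q$ consecutive large $n$, and for all $n$ if $\lambda_-<\lambda_+$. If no ratio $t_j/t_l$, $j\ne l$, is a root of unity, then the upper density of $\{n:|\Delta(\sigma(n))|<\epsilon\}$ tends to $0$ with $\epsilon$.*

**Proof:** If $J_+$ or $J_-$ is empty, then $|\Delta|$ is a positive constant by Vandermonde's formula. This covers the case $\lambda_-<\lambda_+$. So let $0<k<s$.

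Fix $\sigma\in\Sigma$. Suppose that (14), with $\sigma_jt_j^i$ in place of $\sigma_j$, has a nontrivial solution $(v_i,w_i)$ for each $i=0,\dots,s-1$. By their degrees, neither $v_i$ nor $w_i$ is zero. The polynomial $v_{i+1}w_i-zv_iw_{i+1}$ has degree less than $s$ and vanishes at $s$ points. Hence $v_i/w_i=z^iv_0/w_0$. But the order of $v_i/w_i$ at $0$ lies between $-(s-k-1)$ and $k-1$, which allows only $s-1$ values. This is a contradiction.

By compactness, $\max_{0\le i<s}|\Delta(\sigma t^i)|$ is therefore bounded below on $\Sigma$, where $\sigma t^i=(\sigma_jt_j^i)_j$. Since $\sigma(n+i)-\sigma(n)t^i\to0$, the first assertion follows.

For the second, choose $r\ge1$ so that the group generated by the $t_j^r$, $j\in J$, is torsion free, and order this group. By hypothesis the $t_j^r$ are distinct. So among the products of $s-k$ of them, the largest occurs only once. Laplace's expansion writes $\Delta(\sigma)$ as a combination of all products of $s-k$ distinct $\sigma_j$, with nonzero Vandermonde coefficients. Let $\mathbb G$ be the closure of $\{t^{ri}:i\in\mathbb Z\}$, which is a connected torus. For each $\sigma\in\Sigma$, the function $y\mapsto\Delta(\sigma y)$ is then a nonzero trigonometric polynomial on $\mathbb G$. It vanishes only on a null set.

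Let $\varphi_\epsilon(x)=\max\{0,\min\{1,3-|x|/\epsilon\}\}$. By Dini's theorem,

$$\omega(\epsilon)=\sup_{\sigma\in\Sigma}\int_{\mathbb G}\varphi_\epsilon(\Delta(\sigma y))\,dy\to0\qquad\text{as }\epsilon\to0.$$

By Weyl's equidistribution theorem, the averages of $\varphi_\epsilon(\Delta(\sigma t^{ri}))$ over $0\le i<I$ converge to these integrals as $I\to\infty$, uniformly in $\sigma$. Divide each residue class modulo $r$ into blocks of $I$ terms. The variation of $n^{-i\tau_j}$ within a block tends to $0$ as the block moves out. Hence the upper density in question is at most $\omega(\epsilon)$. □

We can now prove the upper bound.

**Lemma 6** *For each $\epsilon>0$ there is a constant $C_\epsilon$ such that $\|A_n^{-1}\|_2\le C_\epsilon n^\alpha L_n$ for all large $n$ with $|\Delta(\sigma(n))|\ge\epsilon$.*

**Proof:** For these $n$, the limit problem has a matrix solution $R^0$ with $R^0(\infty)=I$ and bounded residues. Its determinant has no poles, so it equals $1$.

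Let $\psi_j$ be a fixed smooth function with compact support in $D_j$ and equal to $1$ near $t_j$. Define

$$\Phi^a=\bigl(\psi_j\Theta^{-1}\Psi_jH_j^{-1}+(1-\psi_j)I\bigr)R^0\quad\text{in }D_j,$$

and $\Phi^a=R^0$ elsewhere. We regard $\Phi^a$ as an approximation to $\Theta^{-1}\Phi$, whose equation has the coefficient $\Theta^{-1}Q\Theta$. Near $t_j$, the matrix $\Theta\Phi^a=\Psi_j(H_j^{-1}R^0)$ comes from exact solutions. Elsewhere the error $E$ is uniformly $o(1)$, by (11) and the exponential smallness of $Q$.

Thus (8) yields two global solutions with matrix $\Phi=\Theta\Phi^aS$. By Liouville's theorem, $\det\Phi=1$, so Lemma 2 applies. The matrix $\Theta^{-1}\Phi$ is bounded uniformly in $n$ away from the $t_j$. The matrix $\Psi_j^{-1}\Phi$ is holomorphic on $D_j$ by Lemma 3, and is bounded there by (11) and the maximum principle.

It follows from Cauchy's estimate that every point of $\mathbb T$ has a fixed neighborhood in $\mathbb T$ on which

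$$u(z)=\ell(z)T(z),$$

where the matrix $T$ is bounded and Lipschitz, uniformly in $n$. At $t_j$, we take $\ell$ from Lemma 4 and $T=\Psi_j^{-1}\Phi$. At any other point, (6) lets us take

$$\ell=(n^{-\lambda/2}/f_+,\ n^{\lambda/2}z^n/f_-),\qquad T=\Theta^{-1}\Phi,$$

and this $T$ is holomorphic nearby since $\chi=1$ there. The conclusions of Lemma 4 hold for this $\ell$ too. Indeed $\|\ell\|^2\le Cn^{|\lambda|}$, and the powers of $n$ cancel in its kernel $k$. In particular, $\|u\|_{L^2(\mathbb T)}^2\le Cn^\alpha L_n$.

For $z,w$ in one of these neighborhoods,

$$K(z,w)=k(z,w)\det T(z)+O\bigl(|\ell(z)|\,|\ell(w)|\bigr).$$

For $|z-w|\ge c$, we have $|K(z,w)|\le C|u(z)|\,|u(w)|$. Divide $\mathbb T$ into a fixed number of arcs, so short that any two adjacent arcs lie in one neighborhood. On each product of two arcs, one of the two estimates applies and gives an operator of norm $O(n^\alpha L_n)$. □

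The lower bound needs no condition on $\Delta$.

**Lemma 7** *For all large $n$, the smallest singular value of $A_n$ is at most $Cn^{-\alpha}$.*

**Proof:** We identify vectors with polynomials of degree less than $n$. Choose $j$ with $m_j=m$ and an integer $r>m+1$. Let $l=\lfloor n/r\rfloor$ and

$$u=\Bigl(\frac{1-(z/t_j)^l}{1-z/t_j}\Bigr)^r.$$

Then $\|u\|_2^2\ge cl^{2r-1}$ and $\|A_nu\|_2^2\le\|fu\|_2^2\le Cl^{2r-1-2m}$. This proves the Lemma if $\alpha=m$.

Now let $\nu>m$. Replacing $f(z)$ by $f(1/z)$ transposes $A_n$ and exchanges the $\gamma_j$ with the $\delta_j$. By Lemma 1, we may thus assume that $\lambda=\lambda_-=\nu$. In particular, $J_-$ is not empty.

There is a nonzero polynomial $u$ of degree less than $n$ such that the coefficients $1,\dots,n-1$ of $fu$ vanish. Let $\Phi$ be the vector of the corresponding global solution, and put $\hat\Phi=\Theta^{-1}\Phi$. We normalize it so that $\max\|\hat\Phi\|=1$ on the complement of the discs $|\log(z/t_j)|<\rho/2$. By (4),

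$$\|A_nu\|_2=|\phi_1(\infty)|\le n^{-\lambda/2},\qquad \|u\|_2\ge\max_{|z|=2}|z^{-n}u|\ge cn^{\lambda/2}\max_{|z|=2}|\hat\phi_2|.$$

It remains to show that the last maximum is bounded below.

Suppose that it tends to $0$ along a subsequence. We may assume that the $p_j$ converge. By Lemma 3, (11) and the maximum principle, $\Psi_j^{-1}\Phi$ is holomorphic and bounded on $D_j$. Away from the $t_j$, the derivative $\bar\partial\hat\Phi$ is exponentially small. By Montel's theorem, a further subsequence of $\hat\Phi$ converges, locally uniformly off the $t_j$, to a solution $R$ of a limit problem. The normalization gives $R\ne0$, while $R_2\equiv0$.

By (13), $R_1$ has no poles and so is constant. By (13) for some $j\in J_-$, this constant is $0$. This is a contradiction. □

We now collect the results. We set $\kappa(A_n)=\infty$ if $A_n$ is singular.

**Theorem 1** *Let $f$ belong to the class of §2. Suppose that it has a balanced representation satisfying (A), and let $\alpha$ be given by (2).*

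*(a) For all large $n$, $\kappa(A_n)\ge cn^\alpha$.*

*(b) If the balanced representation is unique, then for all large $n$,*

$$\kappa(A_n)\le Cn^\alpha L_n. \tag{15}$$

*(c) In any case, (15) holds for at least one of any $q$ consecutive large $n$. If no ratio $t_j/t_l$, $j\ne l$, is a root of unity, then for each $\epsilon>0$ there is a $C$ such that (15) holds outside a set of upper density at most $\epsilon$.*

*If instead $f$ has no admissible representation and $V$ is analytic on $\mathbb T$, then $\kappa(A_n)\ge ce^{cn}$ for all large $n$.*

**Proof:** Since $\|A_n\|_2\to\|f\|_\infty$, part (a) is Lemma 7. Parts (b) and (c) follow from Lemmas 1, 5 and 6.

For the last assertion, note that the shifts $k_j$ that are admissible at $t_j$ form a nonempty interval of integers. It is bounded above only if $\delta_j\in\mathbb Z$, and bounded below only if $\gamma_j\in\mathbb Z$. If no admissible shifts have the required sum, then $f(z)$ or $f(1/z)$ therefore has the form

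$$z^ke^{V}\prod_j(1-z/t_j)^{\gamma_j},\qquad k\ge1,\quad\operatorname{Re}\gamma_j\ge0.$$

By transposition, we may assume that $f$ has this form. Let $u$ be the polynomial part of $z^{n-1}e^{-V_-}$. It differs from that function by $O(e^{-cn})$ on $\mathbb T$. Since $fz^{n-1}e^{-V_-}$ has no Fourier modes below $n$, we get $\|A_nu\|_2=O(e^{-cn})$, while $\|u\|_2\ge c$. □

If $V$ is analytic at every point with an integer exponent, the two alternatives of Theorem 1 are exhaustive.

## 6 Convergence Rate.

In this section, we combine Theorem 1 with the argument of Chan and Yeung [10]. Let $C_n$ be the circulant matrix whose eigenvalues are the values of

$$\prod_j\bigl(|z-t_j|+1/n\bigr)^{m_j} \tag{16}$$

at the $n$th roots of unity. Related preconditioners for non-Hermitian systems are studied by Chan, Potts and Steidl [9]. The next Lemma uses the idea of circulant plus low rank approximation, see Oseledets and Tyrtyshnikov [16].

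**Lemma 8** *Let $f$ have an admissible representation. Then all but $O(\log n)$ singular values of $C_n^{-1}A_n$ lie in a fixed interval $[c,C]$. If all exponents are integers, the number of exceptions is $O(1)$.*

**Proof:** Fix a small $\epsilon>0$. Let $s_i=1-(1-\epsilon)^i$, and let $I=O(\log n)$ be the first index with $1-s_I\le1/n$. Then

$$1-s_Iz=\prod_{i=0}^{I-1}(1-x_i),\qquad x_i=\frac{\epsilon(1-s_i)z}{1-s_iz}.$$

On $\mathbb T$ we have $|x_i|\le\epsilon$ and

$$\sum_i|x_i|\,|x_i-\epsilon|=\epsilon^2\sum_i\frac{(1-s_i)|z-1|}{|1-s_iz|^2}=O(\epsilon).$$

Replace each $(1-x_i)^\gamma$ by its linear interpolant at $x_i=0$ and $x_i=\epsilon$. This approximates $(1-s_Iz)^\gamma$ with relative error $O(\epsilon)$ by a rational function of degree at most $I$. Also,

$$(1-z)^\gamma/(1-s_Iz)^\gamma=1+O\bigl(1/(n|z-1|)\bigr),\qquad |z-1|\ge1/n.$$

We treat each factor of (1) in this way, and approximate $e^V$ by a trigonometric polynomial. For small $\epsilon$ we obtain $f=r_ng_n$, where $r_n$ is rational of degree $O(\log n)$ and $|r_n|$ is comparable to (16). The function $g_n$ is uniformly bounded, and $|g_n-1|\le1/2$ outside a set of measure $O(1/n)$. For integer exponents no interpolation is needed, and $r_n$ has bounded degree.

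The part of $g_n-1$ on the exceptional set generates a Toeplitz matrix of trace norm $O(1)$. Hence $A_n[g_n]-I$ is the sum of a matrix of norm at most $3/4$ and a matrix of bounded rank.

Let $\tilde C_n$ be the circulant whose eigenvalues are the values of $r_n$ at the roots of unity. Both $A_n[f]-A_n[r_n]A_n[g_n]$ and $A_n[r_n]-\tilde C_n$ factor through the two Hankel operators of $r_n$. By Kronecker's theorem, their ranks are $O(\deg r_n)$. Thus $\tilde C_n^{-1}A_n$ differs from $A_n[g_n]$ by a matrix of rank $O(\deg r_n)$. Since $C_n^{-1}\tilde C_n$ and its inverse are uniformly bounded, the Lemma follows. □

**Theorem 2** *Let $f$ have a balanced representation satisfying (A), and let $n$ range over sizes for which (15) holds. Apply the conjugate gradient method, in exact arithmetic, to the normal equations of $C_n^{-1}A_nx=C_n^{-1}y$. Then the residual of this system is reduced by a factor $\tau$ in $O(\log^2n+\log(1/\tau))$ steps. If all exponents are integers, $O(\log n+\log(1/\tau))$ steps suffice.*

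**Proof:** Let $G=C_n^{-1}A_n$, and let $p$ be the number of exceptions in Lemma 8. By (15), the eigenvalues of $G^*G$ are at least $cn^{-2\alpha-1}$. As in [10, §4], take a residual polynomial with one linear factor for each exceptional eigenvalue and a Chebyshev factor for $[c^2,C^2]$. Each linear factor is $O(n^{2\alpha+1})$ on that interval. So the degree needed is $O(p\log n+\log(1/\tau)+1)$. □

## 7 Examples.

We begin with band matrices. Let $f\ne0$ be a trigonometric polynomial. Write it as $z^{-k}$ times a polynomial whose zeros all lie on $\mathbb T$, times a factor with no zeros on $\mathbb T$ and winding number $0$. Suppose that the zeros on $\mathbb T$ have orders $m_1,\dots,m_q$, with $q\ge1$. The admissible representations are given by the integers $0\le\delta_j\le m_j$ with sum $k$. Since $|b_j|\le m_j$, Theorem 1 gives the following.

**Corollary 1** *If $k<0$ or $k>\sum m_j$, then $\kappa(A_n)$ grows at least exponentially. Otherwise, with $m=\max m_j$, we have $\kappa(A_n)\ge cn^m$ for all large $n$, and $\kappa(A_n)\le Cn^m$ for at least one of any $q$ consecutive large $n$. The upper bound holds for all large $n$ if $\sum(m_j-2\delta_j)^2$ has a unique admissible minimizer.*

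The exceptional sizes cannot be avoided. For $f=2\cos\theta-2\cos\theta_0$ with $0<\theta_0<\pi$, there are two balanced representations and $\alpha=1$. The eigenvalues of $A_n$ are

$$2\cos\frac{l\pi}{n+1}-2\cos\theta_0,\qquad 1\le l\le n.$$

If $\theta_0=\pi/2$, every second matrix is singular. If $\theta_0/\pi$ is a Liouville number, all the matrices are nonsingular, but $\kappa(A_n)$ exceeds every power of $n$ along a subsequence.

A zero can also improve the conditioning. The pure jump $f=(-z)^{-9/4}$ has $b_1=-9/2$, so $\kappa(A_n)$ has order $n^{7/2}$. Now consider

$$f=(-z)^{-9/4}(1+z)^2.$$

The admissible values of $(b_1,b_2)$ are $(-9/2,2)$, $(-5/2,0)$ and $(-1/2,-2)$. The last is the unique balanced one. Hence $\kappa(A_n)$ has order $n^2$. The double zero has taken over two units of winding from the jump.

Finally, let $f$ be analytic on each of $q$ closed arcs, with a jump at every break point $t_j$. Let $\xi$ lie outside the closure of its range. Then $f-\xi$ belongs to our class, with $\gamma_j=-\delta_j\notin\mathbb Z$ and

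$$b_j\equiv-\frac1\pi\arg\frac{f(t_j+)-\xi}{f(t_j-)-\xi}\pmod 2.$$

All representations are admissible, and (A) is vacuous. We write $\alpha(\xi)$ for the exponent (2) of $f-\xi$. The second part of the next Corollary is a case of Widom's conjecture on the eigenvalues of non-Hermitian Toeplitz matrices. Earlier cases are treated by Widom [20] and Basor and Morrison [2], see also [8].

**Corollary 2** *Suppose in addition that the ordered pairs $(f(t_j-),f(t_j+))$ are distinct. Then for almost every $\xi\in\mathbb C$ and all large $n$,*

$$cn^{\alpha(\xi)}\le\|(A_n-\xi I)^{-1}\|_2\le Cn^{\alpha(\xi)}\log n,$$

*with constants depending on $\xi$. Moreover, for every continuous $\varphi$ on $\mathbb C$, the eigenvalues $\lambda_l(A_n)$ satisfy*

$$\lim_{n\to\infty}\frac1n\sum_{l=1}^n\varphi(\lambda_l(A_n))=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(f(e^{i\theta}))\,d\theta .$$

**Proof:** If $\lambda_-=\lambda_+$, then $b_j\equiv b_l\pmod2$ for some $j\ne l$. This means that

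$$\frac{(f(t_j+)-\xi)(f(t_l-)-\xi)}{(f(t_j-)-\xi)(f(t_l+)-\xi)}>0.$$

By hypothesis, this rational function of $\xi$ is not constant, so such $\xi$ form a null set. The first assertion now follows from Lemmas 5, 6 and 7.

Fix any other $\xi$ outside the closure of the range, and put $h=f-\xi$. Its Fourier coefficients are $O(1/|k|)$, so

$$\|I-A_n[1/h]A_n[h]\|_F^2\le\|1/h\|_\infty^2\sum_k\min\{n,|k|\}\,|h_k|^2=O(\log n).$$

Hence only $O(\log n)$ singular values of $A_n[h]$ lie below a fixed $c>0$. By the first assertion, they contribute $O(\log^2n)$ to $\log|\det A_n[h]|$. By the Avram–Parter theorem [8], the singular values of $A_n[h]$ are asymptotically distributed as $|h|$. Therefore

$$\frac1n\log|\det(A_n-\xi I)|\to\frac1{2\pi}\int_{-\pi}^\pi\log|f(e^{i\theta})-\xi|\,d\theta$$

for almost every $\xi$. The functions on the left are logarithmic potentials of probability measures on a fixed disc. They are thus bounded in $L^2_{\rm loc}$, and the convergence holds in $L^1_{\rm loc}$. Taking Laplacians gives the second assertion. □

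## 8 Concluding Remarks

In this paper, we have expressed the growth exponent of $\kappa(A_n)$ in terms of the generating function, for bounded Fisher–Hartwig functions with the regularity stated in §2. The winding of $f$ is shared among its singular points as evenly as their exponents allow. The exponent is then set either by the deepest zero or by the point that carries the largest share. If the winding cannot be shared and $V$ is analytic, the growth is at least exponential.

The result has two limits. When the balanced representation is not unique, we give no upper bound at the sizes where $\Delta(\sigma(n))$ is very small. The tridiagonal example shows that a bound there must depend on arithmetic properties of $f$. When $m=\nu$, our upper and lower bounds differ by the factor $\log n$.

## References

[1] P. Amodio and L. Brugnano, *The Conditioning of Toeplitz Band Matrices*, Math. Comput. Modelling, V23 (1996), pp. 29–42.

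[2] E. Basor and K. Morrison, *The Fisher–Hartwig Conjecture and Toeplitz Eigenvalues*, Linear Algebra Appl., V202 (1994), pp. 129–142.

[3] E. Basor and C. Tracy, *The Fisher–Hartwig Conjecture and Generalizations*, Physica A, V177 (1991), pp. 167–173.

[4] M. Bogoya, A. Böttcher, M. Ferrari, S. Grudsky and S. Serra-Capizzano, *Condition Numbers of Block Toeplitz Matrices and Stability of Space-Time IgA Approximations for the Wave and Schrödinger Equations*, arXiv:2608.24151, 2026.

[5] A. Böttcher, M. Embree and L. Trefethen, *Piecewise Continuous Toeplitz Matrices and Operators: Slow Approach to Infinity*, SIAM J. Matrix Anal. Appl., V24 (2002), pp. 484–489.

[6] A. Böttcher and S. Grudsky, *On the Condition Numbers of Large Semi-definite Toeplitz Matrices*, Linear Algebra Appl., V279 (1998), pp. 285–301.

[7] A. Böttcher and S. Grudsky, *Spectral Properties of Banded Toeplitz Matrices*, SIAM, Philadelphia, 2005.

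[8] A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*, Springer, New York, 1999.

[9] R. Chan, D. Potts and G. Steidl, *Preconditioners for Non-Hermitian Toeplitz Systems*, Numer. Linear Algebra Appl., V8 (2001), pp. 83–98.

[10] R. Chan and M. Yeung, *Circulant Preconditioners for Complex Toeplitz Matrices*, SIAM J. Numer. Anal., V30 (1993), pp. 1193–1207.

[11] P. Deift, A. Its and I. Krasovsky, *Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel Determinants with Fisher–Hartwig Singularities*, Ann. of Math., V174 (2011), pp. 1243–1299.

[12] G. Heinig and K. Rost, *Algebraic Methods for Toeplitz-like Matrices and Operators*, Birkhäuser, Basel, 1984.

[13] A. Its and I. Krasovsky, *Hankel Determinant and Orthogonal Polynomials for the Gaussian Weight with a Jump*, Contemp. Math., V458 (2008), pp. 215–247.

[14] K. McLaughlin and P. Miller, *The $\bar\partial$ Steepest Descent Method and the Asymptotic Behavior of Polynomials Orthogonal on the Unit Circle with Fixed and Exponentially Varying Nonanalytic Weights*, Int. Math. Res. Papers (2006), Art. 48673.

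[15] F. Olver, D. Lozier, R. Boisvert and C. Clark, eds., *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[16] I. Oseledets and E. Tyrtyshnikov, *A Unifying Approach to the Construction of Circulant Preconditioners*, Linear Algebra Appl., V418 (2006), pp. 435–449.

[17] L. Reichel and L. Trefethen, *Eigenvalues and Pseudo-eigenvalues of Toeplitz Matrices*, Linear Algebra Appl., V162–164 (1992), pp. 153–185.

[18] S. Serra, *On the Extreme Eigenvalues of Hermitian (Block) Toeplitz Matrices*, Linear Algebra Appl., V270 (1998), pp. 109–129.

[19] E. Tyrtyshnikov, *Singular Values of Cauchy–Toeplitz Matrices*, Linear Algebra Appl., V161 (1992), pp. 99–116.

[20] H. Widom, *Eigenvalue Distribution of Nonselfadjoint Toeplitz Matrices and the Asymptotics of Toeplitz Determinants in the Case of Nonvanishing Index*, Oper. Theory Adv. Appl., V48 (1990), pp. 387–421.
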